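# How Many Ising Components Does a Sparse Contingency Table Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Ising components are needed to fit every binary contingency table with $s$ nonzero cells, whatever the number of variables. If each component may have $c$ interactions per variable, where $c\ge1$ is an integer, the answer is $(1+o(1))\,s/(c\log_2\log_2 s)$. It becomes linear in $s$ when $c<1$ or when degrees are bounded, and we find the constants. With unrestricted interactions, $(1+o(1))\,s/\log_2 s$ components suffice, even if they share their main effects, and this is optimal up to a factor $O(\log\log s)$.

## 1 Introduction

In a contingency table with many binary variables most cells are empty, and a few hold much of the sample. Miao, Chen and Dobra (2023) proposed mixtures of Ising models for such tables. Their argument is that a single loglinear model smooths away the large counts, whereas a mixture can follow them. They place a spike-and-slab prior on the interactions so that the components can be read as sparse graphs, and in their data analyses all components have the same main effects. This raises a quantitative question. How many components does it take to reproduce $s$ arbitrary cells, and how much is lost by requiring sparse graphs or shared main effects?

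The closest earlier work is by Montúfar (2013) and Kahle (2010). Montúfar builds mixtures by covering the sample space with simplex faces of the marginal polytope. He shows that $2^{d-(k+1)}/(1-2^{-k})$ components with interactions of order $k$ represent every table on $d$ binary variables. He also shows that a Bernoulli mixture needs one component per occupied cell if no two of these cells are adjacent. Kahle proves that any table with fewer than $2^k$ occupied cells is a limit of distributions with interactions of order $k$, and that this is sharp. For Ising mixtures his theorem gives $\lceil s/3\rceil$ components, the best bound free of $d$ that we know of. It leaves open whether interactions save more than a constant factor.

Related work on mixtures concerns their dimension (Montúfar and Morton, 2017; Alexandr et al., 2024) and their estimation (Anandkumar et al., 2012; Sood and Shah, 2026). Representation bounds are known for Boltzmann machines with hidden units (Le Roux and Bengio, 2008; Montúfar and Rauh, 2017). The capacity theory of Hopfield networks (Abu-Mostafa and St. Jacques, 1985; Gardner, 1988) asks how many prescribed patterns can be local minima of one energy. Our problem is different: the mixture chooses which cells to group together, but each component must exclude all empty cells.

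This paper contributes the following. Section 2 gives a construction and a lower bound. Section 3 uses them to find the asymptotic number of components under edge budgets and degree bounds, and to bound it within a factor $O(\log\log s)$ for unrestricted interactions of any fixed order. Section 4 lists what remains open, and Section 5 contains the proofs.

## 2 Ising mixtures for sparse tables

### 2.1 Notation

A *table* is a probability distribution on the cells $\{0,1\}^d$, and its *occupied* cells are those of positive probability. For a graph $G$ on $[d]=\{1,\dots,d\}$, let $\mathcal Q(G)$ be the space of functions
$$f(x)=\theta_0+\sum_{v}\theta_vx_v+\sum_{uv\in G}\theta_{uv}x_ux_v .$$
The Ising model $\mathcal M(G)$ consists of the distributions proportional to $e^f$ with $f\in\mathcal Q(G)$. The $\theta_v$ are the main effects. Each component of a mixture may have its own graph.

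**Definition 2.1.** A table is *fitted by $K$ components* if it is a limit of mixtures of at most $K$ Ising distributions.

Limits are needed because Ising distributions have no empty cells. We consider the least $K$ that fits every table with at most $s$ occupied cells, for every $d$. It is denoted by

- $K_{\rm edge}(s,c)$ if each graph must have at most $cd$ edges;
- $K_{\rm deg}(s,\Delta)$ if each graph must have maximum degree at most $\Delta$;
- $K_{\rm all}(s)$ if the graphs are unrestricted.

Logarithms are to base 2. We write $L=\log s$ and $\lambda=\log\log s$, and asymptotic statements refer to $s\to\infty$. The unit vectors are $e_1,\dots,e_d$. Given a set $B$ of cells, the *column* of a variable $v$ is the vector $(b_v)_{b\in B}$.

### 2.2 Cells fitted by a single component

**Definition 2.2.** A graph $G$ *isolates* a set $B$ of cells if $B$ is affinely independent and is the zero set of a nonnegative function in $\mathcal Q(G)$.

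Isolated sets are a special case of the S-sets of Montúfar (2013), and the next lemma is his covering principle.

**Lemma 2.1.** *If $G$ isolates $B$, then every distribution on $B$ is a limit of elements of $\mathcal M(G)$. Hence a table is fitted by $K$ components with graphs $G_1,\dots,G_K$ if its occupied cells can be partitioned into sets isolated by these graphs.*

**Example 2.1.** The triangle isolates $\{100,010,001\}$, by means of the function $(x_1+x_2+x_3-1)^2$. A single cell is isolated by the empty graph, by means of the Hamming distance to that cell.

We now describe larger isolated sets.

**Definition 2.3.** A sequence of cells $b_1,\dots,b_r$ is *triangular* if for each $j<r$ there is a variable $v_j$ at which $b_j$ differs from all of $b_{j+1},\dots,b_r$. The variables $v_1,\dots,v_{r-1}$ are its *keys*.

**Lemma 2.2.** *(a) Any $n$ cells include a triangular sequence of length $1+\lceil\log n\rceil$.*

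*(b) Let $B$ be triangular. Its keys are distinct, and on $B$ every variable is an affine function of the keys.*

*(c) Order the variables with the keys first, and join all pairs of keys. Join each other variable $v$ to a set $N_v$ of earlier variables such that, on $B$, $x_v$ is an affine function of $(x_u)_{u\in N_v}$. The resulting graph isolates $B$.*

Part (c) uses the familiar device of enforcing logical relations by quadratic penalties (see Biamonte, 2008). A constant column needs no edge, and a repeated column needs one. Connect one variable for each distinct nonconstant column to the keys, and treat the others as repeats. This shows that a triangular set of $r$ cells with $m$ nonconstant variables is isolated by a graph with at most
$$m+r^2+r2^r\tag{2.1}$$
edges.

### 2.3 A lower bound on the error

The next lemma combines the method of types (Csiszár, 1998) with a random choice of the occupied cells. It places no bound on the parameters. Let $u_A$ denote the uniform table on $A$.

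**Lemma 2.3.** *Let $\mathcal H$ be a set of graphs on $[d]$, each with at most $E$ edges. Let $1\le t\le s\le 2^d$ be integers, and put*
$$\eta=s\,2^{-d}\left\{|\mathcal H|\,(t+1)^{d+E}\right\}^{1/t}.$$
*There is a set $A$ of $s$ cells such that, for every $K$ and every mixture $P$ of $K$ Ising distributions with graphs in $\mathcal H$,*
$$\|P-u_A\|_{\rm TV}\ge 1-\frac{Kt}{s}-\eta .$$

## 3 The number of components

### 3.1 Main results for sparse components

An edge budget of $cd$ is the expected number of edges when each pair is included with probability $2c/(d-1)$. Our main result determines what such a budget can achieve.

**Proposition 3.1.** *Let $c=c(s)$ be a positive integer.*

*(a) If $c=(\log s)^{o(1)}$, and in particular if $c$ is fixed, then*
$$K_{\rm edge}(s,c)=(1+o(1))\,\frac{s}{c\log\log s}.$$
*If only $(a+o(1))\,s/(c\log\log s)$ components are allowed, with $0<a\le1$, then the worst-case total variation error of the best approximation is $1-a+o(1)$.*

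*(b) If $c\le(\log s)^{1-\epsilon}$ for a fixed $0<\epsilon<1$, then*
$$(1-o(1))\frac{s}{c\log\log s}\le K_{\rm edge}(s,c)\le\Big(\frac1\epsilon+o(1)\Big)\frac{s}{c\log\log s}.$$

The double logarithm has a simple explanation. The tables in our lower bound have $d\approx\log s\log\log s$ variables. The position of an edge carries about $\log d\approx\log\log s$ bits, while a cell takes about $d$ bits to describe. The proof shows that this information can be used in full on every table, and that for fixed $c$ the real-valued parameters add only lower-order terms.

The construction adapts the block method of Lupanov (1956) for computing Boolean matrices. That method needs a dictionary of auxiliary vectors, and an Ising component has no auxiliary variables. We therefore choose the cells of a component so that the dictionary appears among the observed columns.

Below one edge per variable, the number of components is linear in $s$.

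**Proposition 3.2.** *Let $r\ge1$ be an integer and let $1-2^{1-r}<c<1-2^{-r}$. Then $K_{\rm edge}(s,c)=s/r+O_c(1)$.*

Thus $K_{\rm edge}(s,c)=o(s)$ holds for a fixed $c>0$ exactly when $c\ge1$. The saving also requires some variables of large degree.

**Proposition 3.3.** *For every integer $\Delta\ge2$,*
$$K_{\rm deg}(s,\Delta)=\frac{s}{\Delta+1}+O_\Delta(1).$$

### 3.2 Unrestricted components and shared main effects

The following is Assumption 5.1 of Miao, Chen and Dobra (2023).

**Assumption 3.1.** All components of the mixture have the same main effects.

Let $K_{\rm shared}(s)$ be defined like $K_{\rm all}(s)$, with every approximating mixture required to satisfy Assumption 3.1.

**Proposition 3.4.** *We have*
$$\Big(\frac12-o(1)\Big)\frac{s}{\log s\,\log\log s}\le K_{\rm all}(s)\le K_{\rm shared}(s)\le(1+o(1))\frac{s}{\log s}.$$

The lower bound uses $d=\lceil2\log s\rceil$ variables. At this $d$, a mixture with about $s/(2\log^2s)$ components already has as many parameters as the table has occupied cells. That count therefore underestimates the number of components by an unbounded factor.

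**Example 3.1.** The Rochdale table of Whittaker (1990), analyzed by Miao, Chen and Dobra, has 91 occupied cells. Repeated use of Lemma 2.2 removes sets of sizes $8,8,8,8,7,7,7,7,6,6,6,5,4,3,1$. So 15 Ising components fit this table, and any other table with 91 occupied cells. Kahle's theorem gives 31.

With unrestricted graphs, Assumption 3.1 costs at most a factor $O(\log\log s)$. With sparse graphs it can make a fit impossible.

**Example 3.2.** Let $d\ge2$, and consider the uniform table on $\{0,e_1,\dots,e_d\}$. Under Assumption 3.1, this table is not a limit of mixtures in which every component has at least one zero interaction. This holds however many components are used.

### 3.3 Higher-order interactions

Let $K^{(k)}(s)$ be defined like $K_{\rm all}(s)$, with components proportional to $e^f$ for polynomials $f$ of degree at most $k$. Kahle's theorem gives $K^{(k)}(s)\le\lceil s/(2^k-1)\rceil$. In fact each further order of interaction saves about one logarithm.

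**Proposition 3.5.** *For every $k\ge2$ there are positive constants $c_k$ and $C_k$ such that, for large $s$,*
$$c_k\frac{s}{(\log s)^{k-1}\log\log s}\le K^{(k)}(s)\le C_k\frac{s}{(\log s)^{k-1}} .$$

## 4 Discussion

Interactions let a mixture fit a sparse table with $o(s)$ components, and one edge per variable is the threshold for this. The same bounds apply to the $s$ largest cells of an arbitrary table, since the remaining mass can be moved to one additional cell. Example 3.2 shows that sparse graphs and shared main effects, each mild alone, can be restrictive together.

These are statements about what the model can represent. The constructions let parameters diverge, and we make no claim about the behavior of a posterior distribution or a fitting algorithm. The lower bounds of Propositions 3.1, 3.4 and 3.5 hold even for approximate fits.

Two questions remain open. We have not closed the $\log\log s$ gap in Propositions 3.4 and 3.5. For a fixed noninteger $c>1$, Proposition 3.1 and monotonicity give the order $s/\log\log s$ but not the constant.

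## 5 Appendix

We use two classical results.

- *Sauer (1972) and Shelah (1972).* Let $A\subseteq\{0,1\}^d$, and let $V$ be the largest size of a set of variables on which $A$ takes all possible patterns. Then $|A|\le\sum_{j\le V}\binom dj\le(d+1)^V$.
- *Erdős and Rado (1960).* For all $w$ and $r$, every sufficiently large family of sets of size at most $w$ contains a *sunflower* of $r$ sets, meaning $r$ sets whose pairwise intersections are all equal.

**Proof of Lemma 2.1.** Let $q\in\mathcal Q(G)$ be nonnegative with zero set $B$, and let $\pi$ be a positive distribution on $B$. By affine independence, some affine function $f$ equals $\ln\pi$ on $B$. As $M\to\infty$, the distribution proportional to $e^{f-Mq}$ tends to $\pi$. Distributions on $B$ with zeros are limits of positive ones. For the second claim, write the table as the mixture of its conditional distributions on the parts. ∎

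**Proof of Lemma 2.2.** (a) If $n\ge2$, choose a nonconstant variable as $v_1$. Keep the cells on its majority side, of which there are at least $\lceil n/2\rceil$, and take $b_1$ from the other side. Apply induction to the cells kept.

(b) For $j<r$, let $\chi_j(x)$ indicate that $x$ agrees with $b_j$ at $v_j$, and put $\chi_r=1$. Then $\chi_j(b_j)=1$, and $\chi_j(b_i)=0$ for $i>j$. These $r$ affine functions of the keys thus form a basis of the functions on $B$. This proves (b), and also that $B$ is affinely independent.

(c) First work on the cube of the keys alone. Let $\delta_j$ be the Hamming distance to $b_j$, which is an affine function. Put $q_r=\delta_r$ and
$$q_j=q_{j+1}+\chi_j\,\{M_j\delta_j-q_{j+1}(b_j)\},\qquad M_j>q_{j+1}(b_j).$$
The half-cube $\chi_j=0$ contains $b_{j+1},\dots,b_r$, and there $q_j=q_{j+1}$. On the other half-cube, $q_j$ vanishes at $b_j$ and is positive elsewhere. By induction, $q_1$ is a nonnegative quadratic whose zero set is the projection of $B$.

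Now add the other variables in order. Suppose $q$ has been constructed for the variables before $v$, and that $x_v=g$ on $B$, with $g$ affine in the variables of $N_v$. Put
$$q'=Mq+x_v(1-2g)+g .$$
Where $q=0$ we have $g\in\{0,1\}$, so $q'=(x_v-g)^2$. Elsewhere $q'>0$ for large $M$. The only new interactions join $v$ to $N_v$. ∎

**Proof of Lemma 2.3.** For $G\in\mathcal H$, classify the $t$-tuples of cells $(x^1,\dots,x^t)$ by the counts $\sum_ix^i_v$ for $v\in[d]$ and $\sum_ix^i_ux^i_v$ for $uv\in G$. There are at most $(t+1)^{d+E}$ nonempty classes $F$. For $p\in\mathcal M(G)$, the product measure $p^{\otimes t}$ is constant on each class.

Let $A^{(t)}$ be the set of $t$-tuples of distinct cells of $A$. Then
$$p^{\otimes t}(A^{(t)})=\sum_Fp^{\otimes t}(F)\frac{|F\cap A^{(t)}|}{|F|}\le\Phi(A):=\sum_{G\in\mathcal H}\sum_F\frac{|F\cap A^{(t)}|}{|F|}.$$
If $A$ is a uniformly random set of $s$ cells, any given tuple belongs to $A^{(t)}$ with probability at most $(s2^{-d})^t$. Hence $\mathbb E\,\Phi(A)\le\eta^t$. Fix an $A$ with $\Phi(A)\le\eta^t$.

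Let $H_p$ consist of $t-1$ most probable cells of $A$ under $p$. After at most $t-1$ draws from $p$, the next draw is a new cell of $A$ with probability at least $p(A\setminus H_p)$. Therefore
$$p(A\setminus H_p)^t\le p^{\otimes t}(A^{(t)})\le\eta^t .$$
Let $H$ be the union of the sets $H_p$ over the $K$ components of $P$. Then $P(A\setminus H)\le\eta$, whereas $u_A(A\setminus H)\ge1-Kt/s$. ∎

**Proof of Proposition 3.1.** Assume that $c\le L^{1-\epsilon}$ and that $s$ is large. This covers both parts.

*Lower bound.* Fix $0<\delta<1$, and take $d=\lceil L\lambda\rceil$ and $t=\lceil(1+\delta)c\lambda\rceil$. Every admissible graph is contained in one with exactly $cd$ edges. Let $\mathcal H$ consist of the latter graphs, so that
$$|\mathcal H|=\binom{\binom d2}{cd}\le(2d/c)^{cd}.$$
Lemma 2.3 applies with
$$\log\eta\le L-d+\frac dt\,\big\{c\log(2d/c)+(c+1)\log(t+1)\big\}.$$
Since $t+1\le3c\lambda$, the expression in braces is at most
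$$c\log(6d\lambda)+\log(3c\lambda)=c\,\{\lambda+O(\log\lambda)\}.$$
Also $L=o(d)$. Thus $\log\eta\le-\{\delta/(1+\delta)-o(1)\}\,d$, and $\eta\to0$. Every mixture of $K$ components then has error at least $1-Kt/s-o(1)$ on $u_A$. As $\delta$ is arbitrary, all the lower bounds follow.

*Upper bound.* Put
$$\ell=\Big\lfloor\log\frac{L}{c\lambda^5}\Big\rfloor,\qquad r=c\ell .$$
Then $\ell=\lambda-\log c-O(\log\lambda)$, $1\le\ell\le\lambda$, and $r\le c2^\ell\le L/\lambda^5$. We claim that every set $A$ with $\log|A|\ge L/2$ contains $r$ cells isolated by a graph with at most $cd$ edges. There are three cases.

*Case 1: $c=1$.* We have $d\ge\log|A|\ge L/2$. Fix the first $\lfloor L/4\rfloor$ variables at their most frequent joint value. At least $2^{L/4}$ cells remain, and they include a triangular sequence of length $r=\ell$. By (2.1), it is isolated by a graph with at most
$$d-\lfloor L/4\rfloor+r^2+r2^r\le d-\lfloor L/4\rfloor+2L/\lambda^4\le d$$
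edges.

*Case 2: $c\ge2$ and $\log d\le\lambda^3$.* By the Sauer–Shelah lemma, $A$ takes all patterns on a set $U$ of $V\ge L/(3\lambda^3)$ variables. We may therefore choose $b_1,\dots,b_r\in A$ with arbitrarily prescribed columns on $U$.

Split $[r]$ into $c$ blocks of size $\ell$. Call the indicator vectors of the nonempty subsets of the blocks the *dictionary*. It has fewer than $c2^\ell\le V$ elements. Prescribe each of them as the column of one variable of $U$, and make the other columns in $U$ zero. The dictionary contains the $r$ unit vectors, so the cells are distinct and triangular, with keys among the corresponding $r$ variables.

Apply Lemma 2.2(c) as follows.

- Join these $r$ variables to one another.
- Every other dictionary column is a sum of at most $\ell$ unit columns, and needs at most $\ell$ edges.
- The zero columns need no edges.
- Every column outside $U$ is the sum of its restrictions to the $c$ blocks. It is thus a sum of at most $c$ dictionary columns, and needs at most $c$ edges.

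The number of edges inside $U$ is at most
$$r^2+c\ell2^\ell\le2c\ell\cdot c2^\ell\le2cL/\lambda^4\le cV .$$
The total is at most $cV+c(d-V)=cd$.

*Case 3: $c\ge2$ and $\log d>\lambda^3$.* Take any triangular sequence of length $r$ in $A$. Let $W$ be a maximal set of non-key variables such that any $c$ or fewer of their columns are linearly independent. By maximality, the column of every other non-key variable is a linear combination of at most $c-1$ columns from $W$.

Put $h=\lfloor c/2\rfloor$. Distinct $h$-subsets of $W$ have distinct column sums, and these sums lie in $\{0,\dots,h\}^r$. Hence $\binom{|W|}{h}\le(h+1)^r$. Since $h\ge c/3$ and $h+1\le c$, this gives
$$|W|\le h(h+1)^{r/h}\le c^{3\ell+1}=2^{O(\lambda^2)}.$$
Join the variables of $W$ to the keys, and join each remaining variable to at most $c-1$ variables of $W$. Lemma 2.2(c) gives a graph with at most $r^2+r|W|+(c-1)d\le cd$ edges. This proves the claim.

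Now take a table with at most $s$ occupied cells. Remove isolated sets of size $r$ as long as at least $s/L^3$ cells remain, and split the rest into single cells. The number of parts is
$$J\le\frac sr+\frac s{L^3}=(1+o(1))\frac{s}{c\ell}.$$
Lemma 2.1 gives the upper bounds on $K_{\rm edge}$. If only $K<J$ components are allowed, condition the table on its $K$ most probable parts. The resulting error is at most $1-K/J$, which completes the proof of (a). ∎

The next two proofs use the following consequence of compactness. A table fitted by $K$ components is a mixture of at most $K$ distributions, each in the closure of $\mathcal M(G)$ for an admissible graph $G$. Those with positive weight are supported on occupied cells of the table.

**Proof of Proposition 3.2.** *Upper bound.* Fix $c'$ with $1-2^{1-r}<c'<c$. Consider a triangular sequence of length $n$ and a uniformly random subsequence of length $r$, which is again triangular. Suppose a variable equals 1 on a fraction $y$ of the $n$ cells. It is constant on the subsequence with probability
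$$y^r+(1-y)^r+O_r(1/n)\ge2^{1-r}-O_r(1/n).$$
So for a large fixed $n$, some subsequence has at most $c'd$ nonconstant variables.

If $|A|$ exceeds a constant depending on $c$, then $A$ contains a triangular sequence of length $n$. Moreover $d\ge\log|A|$ is then large enough that $c'd+r^2+r2^r\le cd$. By (2.1), $A$ contains $r$ cells isolated by an admissible graph. Removing such sets repeatedly gives $s/r+O_c(1)$ parts.

*Lower bound.* Take $s$ cells in dimension $d=m2^s$, with each vector of $\{0,1\}^s$ occurring $m$ times as a column. Choose $m$ so large that $(1-2^{-r})d-2>cd$. Any two cells differ in exactly $d/2$ variables. Any $r+1$ cells have exactly $(1-2^{-r})d$ nonconstant variables.

Suppose a distribution in the closure of $\mathcal M(G)$ has support $B$ among these cells. The distribution factorizes over the connected components of $G$, and therefore so does $B$. If a connected component contains a nonconstant variable, then two cells of $B$ differ only inside it, so it has at least $d/2$ vertices. All nonconstant variables thus lie in at most two connected components.

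If $|B|>r$, it follows that $G$ has at least $(1-2^{-r})d-2>cd$ edges. Each mixture component therefore covers at most $r$ cells, and at least $s/r$ are needed. ∎

**Proof of Proposition 3.3.** Put $r=\Delta+1$.

*Lower bound.* Take the uniform table on $\{e_1,\dots,e_s\}$. If $uv\notin G$, then
$$p(e_u)p(e_v)=p(0)p(e_u+e_v)$$
holds on $\mathcal M(G)$ and on its closure. For a component supported on the table, the right side is zero. Its support therefore corresponds to a clique of $G$, and has at most $r$ cells.

*Upper bound.* It suffices to find $r$ cells isolated by an admissible graph in every sufficiently large set $A$.

We first explain how repeated columns reduce degrees, as in the minor embedding of Choi (2008). Let $B$ be triangular. Group the nonconstant variables into *classes*, where two variables are in the same class if their columns are equal or complementary. The keys lie in different classes, by the linear independence in the proof of Lemma 2.2(b). Choose one representative per class, including the keys. Suppose a graph $H$ on the representatives isolates the projection of $B$, with function $q$.

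Run a path through each class. Replace each edge of $H$ by an edge between any members of the two classes, and rewrite the corresponding term of $q$ using these members or their complements. Add a large penalty for each violated relation along a path and for each constant variable with the wrong value. The new graph isolates $B$.

A class with $n$ members has room for $n(\Delta-2)+2$ endpoints of edges of $H$ without exceeding degree $\Delta$. This number is at least $\Delta$, and it is at least $n$ if $\Delta\ge3$. So the construction succeeds in either of the following situations.

1. There are at most $r$ classes. Take $H$ complete, so that its degrees are at most $\Delta$.
2. We have $\Delta\ge3$, and each key lies in a class with at least $2^r$ members. Join each key to all other representatives. Non-key representatives then have degree $r-1=\Delta$. Keys have degree less than $2^r$, because there are fewer than $2^r$ classes.

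If $\Delta=2$, any three cells are triangular in some order and have at most three classes, so situation 1 applies.

Let $\Delta\ge3$ and $N=4^r$. Starting from $A$, perform the following step $r-1$ times. Recode the variables so that each equals 1 on at most half of the current set. Recoding affects neither classes nor triangularity.

Suppose first that every current cell has fewer than $2N$ ones. If the current set is large enough, it contains a sunflower of $r$ cells. Each nonconstant variable equals 1 on exactly one of these cells, and all but at most one of the cells have such a variable. They are thus triangular and have at most $r$ classes. We stop in situation 1.

Otherwise choose a current cell $b$ and a set $T$ of $2N$ variables at which it equals 1. On average a current cell has at least $N$ zeros in $T$, so a fraction at least $1/(N+1)$ of them have at least $N$ zeros there. Keep those among them with the most frequent pattern on $T$. They form a fraction at least $4^{-N}/(N+1)$ of the current set, and they all differ from $b$ at the same $N$ variables. Record $b$ and continue with these cells.

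If $|A|$ exceeds a constant depending on $\Delta$, the current set stays large enough throughout. Unless we stop early, we finish by choosing any remaining cell. This gives $b_1,\dots,b_r$ such that, for each $j<r$, the cell $b_j$ differs from all later cells at some $N$ common variables. These variables fall into at most $2^r$ classes, so one class contains at least $2^r$ of them. Choosing the key $v_j$ from that class gives situation 2. ∎

**Proof of Proposition 3.4.** *Lower bound.* Fix $\delta>0$. Apply Lemma 2.3 to the complete graph, with $d=\lceil2L\rceil$ and $t=\lceil(2+\delta)L\lambda\rceil$. Here $d+E=(2+o(1))L^2$ and $\log(t+1)=(1+o(1))\lambda$. Therefore
$$\log\eta\le-L+\frac{2+o(1)}{2+\delta}\,L\longrightarrow-\infty .$$
It follows that $K_{\rm all}(s)\ge(1-o(1))s/t$, and $\delta$ is arbitrary. The middle inequality is immediate.

*Upper bound.* The affinely independent set $\{0,e_1,\dots,e_d\}$ is the zero set of $\sum_{u<v}x_ux_v$. One component can therefore approximate the part of the table on these cells. Let $\bar\theta$ be its main effects, or put $\bar\theta=0$ if that part is empty. We fit the other cells by components with main effects exactly $\bar\theta$.

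Consider pairs of variables $(u_j,v_j)$ for $1\le j\le m$, where the $v_j$ are distinct and no $u_j$ is among them. Let $Z$ be the set of cells in which exactly one $x_{v_j}$ equals 1 and, for that $j$, also $x_{u_j}=1$. Call $Z$ an *anchor*. Put
$$h=1-\sum_jx_{u_j}x_{v_j}+2\sum_{j<j'}x_{v_j}x_{v_{j'}} .$$
If $n$ of the $x_{v_j}$ equal 1, then $h\ge(n-1)^2$. It follows that $h$ is nonnegative with zero set $Z$, and it has no linear terms.

On $Z$ we have $x_{v_j}=x_{u_j}x_{v_j}$, and $x_w=\sum_jx_wx_{v_j}$ for every other variable $w$. So for any Ising distribution $p\propto e^f$, the function $f-\sum_v\bar\theta_vx_v$ agrees on $Z$ with a quadratic $g$ without linear terms. The distributions proportional to
$$\exp\Big(\sum_v\bar\theta_vx_v+g-Mh\Big)$$
have main effects $\bar\theta$ and tend to $p(\cdot\mid Z)$ as $M\to\infty$. By Lemmas 2.1 and 2.2, any distribution on a triangular subset of an anchor is therefore a limit of Ising distributions with main effects $\bar\theta$.

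Let $A$ consist of at least $s/L^3$ cells, each with at least two ones. We show that $A$ contains a triangular sequence of length at least $L-9\lambda$ inside an anchor. Call a variable *frequent* in a set if it equals 1 on at least a fraction $L^{-3}$ of that set. Write $A_u=\{a\in A:a_u=1\}$.

Suppose some $u$ is frequent in $A$ and some $v\ne u$ is frequent in $A_u$. The anchor given by the single pair $(u,v)$ then contains at least $s/L^9$ cells of $A$, and Lemma 2.2(a) applies.

Otherwise put $A'=A$ if no variable is frequent in $A$, and put $A'=A_u$ for a frequent $u$ if there is one. Each $a\in A'$ equals 1 at a variable $v(a)$ that is not frequent in $A'$, and at a second variable $u(a)$. Draw $a_1,\dots,a_m$ independently and uniformly from $A'$, with $m=\lfloor L\rfloor$. The probability that $a_i$ equals 1 at $v(a_j)$ for some $i\ne j$ is at most $m^2L^{-3}<1$.

So for some outcome, each $a_j$ is the only drawn cell that equals 1 at $v(a_j)$. These cells are distinct and triangular. No $u(a_i)$ is among the $v(a_j)$, and the cells lie in the anchor given by the pairs $(u(a_j),v(a_j))$.

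Remove such sequences until fewer than $s/L^3$ cells remain. Each remaining cell has two ones, so it lies in an anchor and can be fitted alone. In total we use at most $1+s/(L-9\lambda)+s/L^3$ components. ∎

**Proof of Example 3.2.** Let $P=\sum_kw_kp_k$ have common main effects $\theta_v$. Then $P(e_v)=e^{\theta_v}P(0)$, and so
$$\sum_{u<v}\frac{P(0)P(e_u+e_v)}{P(e_u)P(e_v)}=\sum_k\frac{w_kp_k(0)}{P(0)}\sum_{u<v}e^{\theta^{(k)}_{uv}}.$$
If every component has a zero interaction, the right side is at least 1. The left side is continuous at the stated table and equals 0 there. ∎

**Proof of Proposition 3.5.** *Lower bound.* The proof of Lemma 2.3 applies to a single model of order $k$, with $d+E$ replaced by $\sum_{1\le j\le k}\binom dj$. Take $d=\lceil2L\rceil$ and $t=\lceil CL^{k-1}\lambda\rceil$. For a sufficiently large $C=C(k)$ we get $\eta\to0$.

*Upper bound.* Call $B$ *$k$-free* if it is the zero set of a nonnegative polynomial of degree at most $k$, and every function on $B$ is the restriction of a polynomial of degree at most $k$. As in Lemma 2.1, one component of order $k$ fits any distribution on such a set. Single cells are 1-free.

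Suppose $B_0\subseteq\{x_v=0\}$ is $k$-free and $B_1\subseteq\{x_v=1\}$ is $(k-1)$-free, with nonnegative polynomials $q_0$ and $q_1$. Choose $g$ of degree at most $k-1$ that equals $q_0$ on $B_1$. For large $M$, the polynomial $q_0+x_v(Mq_1-g)$ is nonnegative with zero set $B_0\cup B_1$. Any function on this union has the form $f_0+x_vf_1$ with $\deg f_0\le k$ and $\deg f_1\le k-1$. So the union is $k$-free. The same values of $x_v$ may of course be used in the opposite roles. This recursion parallels a standard one for Hilbert functions of subsets of the cube (see Moran and Rashtchian, 2016).

We show that any $n$ cells contain a $k$-free set of size at least $a_k(1+\ln n)^{k-1}$, for constants $0<a_k\le1$ with $a_1=1$. Use induction on $k$ and then on $n$, the case $n=1$ being clear. Split the cells along a nonconstant variable into parts of sizes $n_0\ge n_1\ge1$, and put $y=n_1/n\le1/2$. Then $\ln(n/n_0)\le2y$ and $1+\ln n\le(1+\ln n_1)(1-\ln y)$. Hence
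$$(1+\ln n)^{k-1}-(1+\ln n_0)^{k-1}\le2(k-1)\,y\,(1-\ln y)^{k-2}(1+\ln n_1)^{k-2}\le D_k(1+\ln n_1)^{k-2}$$
for a constant $D_k$. Combine a $k$-free subset of the larger part with a $(k-1)$-free subset of the smaller part. This completes the induction, with $a_k=\min(1,a_{k-1}/D_k)$.

Finally, remove such sets until fewer than $s/L^k$ cells remain, and fit those cells singly. This uses $O_k(s/L^{k-1})$ components. ∎
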